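\documentclass[authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{hyperref}

\newcommand{\1}{\mathds{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Risk Aversion of $\varepsilon$-Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A learner who ranks actions by their average past rewards can come to avoid risk without having been told to. A theorem of Haupt and Narayanan makes this precise: facing one safe action and finitely many risky actions of no higher expectation, $\varepsilon$-Greedy plays the safe action with probability tending to one. This note gives a short, self-contained proof. We read the rewards of each risky action off a two-sided random walk, so that the action can be favored only when the walk is at a record height. The proof needs only the inequalities of Markov and Chebyshev and an elementary bound on the location of a walk's maximum. It treats all actions at once and allows every vanishing, non-summable exploration schedule. With one classical limit theorem, it also extends the result from symmetric continuous rewards to all rewards of finite variance.
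\end{abstract}
\end{frontmatter}

\section{Introduction}
Learning algorithms choose the data from which they learn. An action that has looked good is tried again at once, and an overestimate of its value is soon corrected. An action that has looked bad is set aside, and an underestimate can last a long time. A lender or a recommender that learns in this way may therefore end up avoiding options whose only fault is that their outcomes are noisy.

\citet[Theorem 1]{HN} state a sharp form of this effect for $\varepsilon$-Greedy. For example, suppose that one action always pays $0$ and another pays a uniform draw from $[-1,1]$. Both estimates converge to $0$. Yet if exploration fades, but slowly enough never to stop, the probability of playing the safe action in round $t$ tends to one. The delicate point is that this concerns every late round, not just the average round, and that the exploration schedule may be very irregular.

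The original argument first reduces the problem to two actions, through a separate no-regret lemma and a union bound. It then conditions on the last time the risky action's total reward crossed zero. From there it uses sub-Gaussian tails, Hoeffding's inequality, and the asymptotic probability $1/\sqrt{\pi n}$ that a symmetric random walk stays positive for $n$ steps.

Our proof has no reduction, no regret analysis and no conditioning on a random time. We lay out the rewards of a risky action as the increments of a two-sided random walk. We read to the right while the action's total reward is negative, and to the left otherwise. The total can then be nonnegative only if the right end of the stretch read so far is its highest point. The position of that right end is nearly deterministic, and a random walk rarely sets a record near a prescribed distant position. We prove this last fact in a few lines, so no result on random walks is imported.

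Symmetry and continuity of rewards enter only through that fact. Our second result uses this to show that neither is needed when variances are finite.

\subsection*{Related literature}
The theorem, and the idea of tracking an action's total reward as a random walk, are due to \citet{HN}. The result reappears in \citet{HN26}. We know of no independent proof, and our comparisons refer to the arXiv text of the former paper, the only version whose proof we have examined.\footnote{Two steps of that proof appear to need further argument. With several risky actions, one with a positive estimate need not be exploited, so its total reward does not follow the two-action dynamics to which the union bound is applied. Also, the time since the last crossing is shown to diverge using $\sum_{s=t-c}^{t}\varepsilon_s\to\infty$ for fixed $c$, whereas this sum tends to zero. Neither step has a counterpart here.} The underlying mechanism is known in the study of adaptive behavior as the hot stove effect; see \citet{March}, \citet{DM} and \citet{Denrell}.

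Our tools have classical sources. Drawing rewards in advance is standard for bandits \citep[Section 4.6]{LS}. The two-sided walk is a variant of the rearrangement by which \citet[Section XII.8]{Feller} proves Sparre Andersen's equivalence principle; see also \citet{Bertoin} and \citet{PT}. There, an increment is placed at one end or the other according to the sign of the sum after it is added. We use the sign before it is added, which is what the algorithm sees. \citet[Lemma 8]{HR} use an observation similar to our \eqref{eq:record} for the two-armed greedy algorithm. Finally, Lemma~\ref{lem:blocks} is a weak form of Sparre Andersen's arcsine law, and we prove it by the method of \citet{DDG}.

\subsection*{Outline}
Section~\ref{sec:model} fixes notation. Section~\ref{sec:main} proves the theorem of Haupt and Narayanan, and Section~\ref{sec:general} weakens its assumptions. The appendix proves the bound on maxima.

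\section{Model}\label{sec:model}
There is a finite set $A$ of $K\ge 2$ actions. Action $a$ has reward distribution $F_a$ with finite mean $\mu_a$. In round $t=1,2,\dots$, the algorithm plays an action $a_t$ and observes a fresh draw from $F_{a_t}$. Let $N_a(t)$ be the number of plays of $a$ in the first $t$ rounds, and let $X_a(t)$ be the total reward from these plays. The \emph{estimate} of $a$ is $X_a(t)/N_a(t)$. An untried action has estimate $0$.\footnote{This matches the transition kernel in \citet{HN}. Theorem~\ref{thm:general} allows any initial estimates.}

\begin{definition}[$\varepsilon$-Greedy]
Fix numbers $\varepsilon_1,\varepsilon_2,\dots\in[0,1]$. In round $t$, independently of the past, $\varepsilon$-Greedy \emph{explores} with probability $\varepsilon_t$, in which case it draws $a_t$ uniformly from $A$. Otherwise it \emph{exploits}, drawing $a_t$ uniformly from the actions with the highest current estimate.
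\end{definition}

\begin{definition}[Perfect risk aversion]
An action $a^*$ is \emph{dominant} if every other action either has a lower mean or is strictly dominated by $a^*$ in second-order stochastic dominance. An algorithm is \emph{perfectly risk averse} in a problem with dominant action $a^*$ if $\P[a_t=a^*]\to1$.
\end{definition}

All that we use about dominance is that $\mu_a\le\mu_{a^*}$ and $F_a\ne F_{a^*}$ for every $a\ne a^*$. We call the actions other than $a^*$ \emph{risky}.

\section{Perfect risk aversion of \texorpdfstring{$\varepsilon$}{epsilon}-Greedy}\label{sec:main}
We begin with the original result.

\begin{theorem}[Haupt and Narayanan]\label{thm:main}
Suppose that $\varepsilon_t\to0$ and $\sum_t\varepsilon_t=\infty$. Let $a^*$ be a dominant action that always pays $0$, and let every other reward distribution be continuous and symmetric about its mean. Then $\varepsilon$-Greedy satisfies $\P[a_t=a^*]\to1$.
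\end{theorem}

The conditions allow any finite number of risky actions, with zero or negative means, and the schedule need not be monotone. Continuous means only that there are no atoms. The standing assumption of sub-Gaussian rewards in \citet{HN} is not needed.

The idea is as follows. Let $m$ be the expected number of times a given action is explored by round $t$. Risky actions are played while in favor only about $m$ times in all. Since exploration is rare, almost all explorations of a risky action therefore find it out of favor. This fixes the number of plays made out of favor at nearly $m$. For the action to be in favor at round $t$, the sum of the rewards from these plays must be at a record, and a record so close to the $m$th play is unlikely.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a risky action $a$ \emph{behind} if $X_a<0$ and \emph{ahead} if $X_a\ge0$. The estimate of $a^*$ is always $0$, so exploitation never selects an action that is behind. As $\varepsilon_t\to0$, it suffices to show that, with probability tending to one, all risky actions are behind after round $t$.

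\medskip\noindent\emph{Step 1: An action that is ahead is at a record.}
For each risky $a$, draw in advance an independent two-sided walk $(S_a(x))_{x\in\Z}$ with $S_a(0)=0$ and i.i.d.\ increments $S_a(x)-S_a(x-1)\sim F_a$. Write $M_a[i,j]\coloneqq\max_{i\le x\le j}S_a(x)$.

Two pointers $L_a$ and $R_a$ start at $0$. When $a$ is played while behind, $R_a$ moves one step right. When it is played while ahead, $L_a$ moves one step left. The reward is the increment thereby added to the interval $[L_a,R_a]$. This increment has not been read before and its position is determined by the past, so it is a fresh draw from $F_a$, as required. Summing the rewards gives
\[
X_a=S_a(R_a)-S_a(L_a).
\]
Thus the pointer that moves is never higher on the walk than the one that stays. By induction, the maximum of $S_a$ on $[L_a,R_a]$ is always attained at a pointer. In particular,
\begin{equation}\label{eq:record}
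a\text{ is ahead}\quad\Longrightarrow\quad S_a(R_a)=M_a[L_a,R_a].
\end{equation}

\medskip\noindent\emph{Step 2: A likely event.}
Let $Z_a(t)$ count the rounds up to $t$ in which the algorithm explores and draws $a$. It is a sum of independent indicators, with mean $m\coloneqq\sum_{s\le t}\varepsilon_s/K\to\infty$ and variance at most $m$. Fix $\delta\in(0,\frac18]$ and put
\[
n\coloneqq\lceil m/\delta\rceil,\qquad \ell\coloneqq\lfloor(1-2\delta)m\rfloor,\qquad k\coloneqq\lceil(1+\delta)m\rceil .
\]
Let $G_t$ be the event that, for every risky $a$,
\[
\lvert Z_a(t)-m\rvert\le\delta m\qquad\text{and}\qquad M_a[-n,0]>M_a[0,\ell]>M_a[\ell,k].
\]
By Chebyshev's inequality, the first condition fails with vanishing probability. By Lemma~\ref{lem:blocks} in the appendix, a block of length $q$ reaches the maximum of the preceding block of length $p$ with probability at most $2\sqrt{(q+1)/(p+1)}$. Hence
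\begin{equation}\label{eq:good}
\limsup_{t\to\infty}\P[G_t^c]\le 2K\left(\sqrt{\delta}+\sqrt{\frac{3\delta}{1-2\delta}}\right)\le 6K\sqrt\delta .
\end{equation}

\medskip\noindent\emph{Step 3: The left pointers are trapped.}
Let $D_a(t)$ count the explorations of $a$ up to round $t$ that find it ahead. An action that is behind is played only by exploration, so
\begin{equation}\label{eq:right}
R_a(t)=Z_a(t)-D_a(t).
\end{equation}
On $G_t$, the right pointer therefore stays in $[0,k]$ through round $t$. The left pointer then cannot pass a maximizer of $S_a$ on $[-n,0]$, because there it is strictly higher than every point of $[0,k]$. So the total number of left moves, $H(t)\coloneqq\sum_{a\ne a^*}\lvert L_a(t)\rvert$, is at most $Kn$ on $G_t$.

\medskip\noindent\emph{Step 4: The right pointers are near $m$.}
Suppose that $a$ is ahead at the start of round $s$. Then $D_a$ increases with probability $\varepsilon_s/K$. Moreover, some risky action that is ahead has the highest estimate. That action is played with probability at least $1/K$, whether the algorithm explores or exploits, so $H$ increases with probability at least $1/K$. If $a$ is behind, $D_a$ does not increase. Writing $\Delta$ for the change during a round and $\mathcal F_{s-1}$ for the history before round $s$, we have in both cases
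\begin{equation}\label{eq:compare}
\E[\Delta D_a(s)\mid\mathcal F_{s-1}]\le\varepsilon_s\,\E[\Delta H(s)\mid\mathcal F_{s-1}].
\end{equation}
Multiply by the $\mathcal F_{s-1}$-measurable indicator $\1_{H(s-1)\le Kn}$, sum over $s\le t$, and take expectations. By Step~3 all these indicators equal $1$ on $G_t$, so
\[
\E[D_a(t)\1_{G_t}]\le\E\Big[\sum_{s\le t}\varepsilon_s\,\Delta H(s)\,\1_{H(s-1)\le Kn}\Big]\le\sum_{i=1}^{Kn+1}\sup_{s\ge i}\varepsilon_s=o(m).
\]
The second inequality holds because the $i$th left move occurs in a round $s\ge i$. The final estimate holds because $\varepsilon_s\to0$ and $n=O(m)$ for fixed $\delta$.

By Markov's inequality, on all of $G_t$ but a part of vanishing probability, $D_a(t)\le\delta m$ for every risky $a$. Then \eqref{eq:right} gives $\ell\le R_a(t)\le k$, and so
\[
S_a(R_a(t))\le M_a[\ell,k]<M_a[0,\ell]\le M_a[L_a(t),R_a(t)].
\]
By \eqref{eq:record}, every risky action is behind. Letting $t\to\infty$ and then $\delta\to0$ in \eqref{eq:good} completes the proof.
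\end{proof}

The risky actions compete with one another, but the proof never asks which of them wins. It uses only that, whenever one is ahead, some left pointer is likely to move. This is why many actions are no harder than two.

\section{Relaxing symmetry and continuity}\label{sec:general}
The shape of the reward distributions was used only to obtain \eqref{eq:good}. A classical limit theorem gives the same bound whenever variances are finite.

\begin{theorem}\label{thm:general}
Suppose that $\varepsilon_t\to0$ and $\sum_t\varepsilon_t=\infty$. Let $a^*$ be a deterministic dominant action, and let all reward distributions have finite variance. Then $\varepsilon$-Greedy satisfies $\P[a_t=a^*]\to1$, whatever fixed estimates in $[-\infty,\infty]$ it assigns to untried actions.
\end{theorem}

These conditions cover every sub-Gaussian problem with a deterministic dominant action. They include discrete rewards, and also the skewed and non-centered rewards that \citet{HN} study by simulation.

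\begin{proof}
Subtracting a constant from all rewards and initial estimates, we may assume that $a^*$ pays $0$. The proof of Theorem~\ref{thm:main} then needs two changes.

\medskip\noindent\emph{Reward distributions.}
For \eqref{eq:good} it is enough that, whenever $p,q\to\infty$ with $q/p\to\gamma>0$,
\[
\limsup\P\big[M_a[0,q]\ge M_a[-p,0]\big]\le2\sqrt\gamma .
\]
If $F_a$ is a point mass, it lies below $0$ and the probability is zero. Otherwise $F_a$ has variance $\sigma^2>0$. Centering the increments raises the walk on $[0,q]$ and lowers it on $[-p,0]$, so we may assume that $\mu_a=0$. The theorem of \citet{EK} states that the maximum of the first $q$ partial sums of i.i.d.\ centered variables of variance $\sigma^2$, divided by $\sigma\sqrt q$, converges in distribution to $\lvert W\rvert$, where $W$ is standard normal. The two halves of $S_a$ are independent walks of this kind. With $W'$ an independent copy of $W$, the probability therefore tends to
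\[
\P\big[\sqrt\gamma\,\lvert W\rvert\ge\lvert W'\rvert\big]=\tfrac2\pi\arctan\sqrt\gamma\le2\sqrt\gamma .
\]

\medskip\noindent\emph{Initial estimates.}
Let $T$ be the first round by the end of which every action has been played. It is almost surely finite, because the second Borel--Cantelli lemma shows that every action is explored. After round $T$ the initial estimates play no role.

Let $D_a$ count only rounds $s>T$, and redefine $Z_a\coloneqq R_a+D_a$, so that \eqref{eq:right} holds. This changes $Z_a$ by at most $T$, so $Z_a(t)/m\to1$ in probability as before. Inequality \eqref{eq:compare} still holds, since its left side vanishes on the $\mathcal F_{s-1}$-measurable event $\{s\le T\}$. The rest of Steps 1--4 is unchanged. Thus, with probability tending to one, $T\le t$ and all risky actions are behind after round $t$. In that case exploitation in round $t+1$ selects $a^*$.
\end{proof}

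\begin{thebibliography}{99}
\bibitem[Bertoin(1993)]{Bertoin}
Bertoin, J., 1993. Splitting at the infimum and excursions in half-lines for random walks and L\'evy processes. \emph{Stochastic Processes and their Applications} 47, 17--35.

\bibitem[Dembo et~al.(2013)]{DDG}
Dembo, A., Ding, J., Gao, F., 2013. Persistence of iterated partial sums. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 49, 873--884. arXiv:1205.5596.

\bibitem[Denrell(2007)]{Denrell}
Denrell, J., 2007. Adaptive learning and risk taking. \emph{Psychological Review} 114, 177--187.

\bibitem[Denrell and March(2001)]{DM}
Denrell, J., March, J.~G., 2001. Adaptation as information restriction: The hot stove effect. \emph{Organization Science} 12, 523--538.

\bibitem[Erd\H{o}s and Kac(1946)]{EK}
Erd\H{o}s, P., Kac, M., 1946. On certain limit theorems of the theory of probability. \emph{Bulletin of the American Mathematical Society} 52, 292--302.

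\bibitem[Feller(1971)]{Feller}
Feller, W., 1971. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Haupt and Narayanan(2024)]{HN}
Haupt, A., Narayanan, A., 2024. Risk preferences of learning algorithms. \emph{Games and Economic Behavior} 148, 415--426. arXiv:2205.04619, first posted in 2022.

\bibitem[Haupt and Narayanan(2026)]{HN26}
Haupt, A., Narayanan, A., 2026. Algorithmic risk aversion and recommendation-mediated demand. Working paper.

\bibitem[Hedden and Raghavan(2026)]{HR}
Hedden, B., Raghavan, M., 2026. Algorithmic monoculture and its critics. arXiv:2604.06047.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
Lattimore, T., Szepesv\'ari, C., 2020. \emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[March(1996)]{March}
March, J.~G., 1996. Learning to be risk averse. \emph{Psychological Review} 103, 309--319.

\bibitem[Pitman and Tang(2020)]{PT}
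Pitman, J., Tang, W., 2020. Extreme order statistics of random walks. arXiv:2007.13991.
\end{thebibliography}

\appendix
\section{Maxima over adjacent blocks}
This appendix proves the estimate used in Step~2.

\begin{lemma}\label{lem:blocks}
Let $(S(x))_{x\in\Z}$ be a walk with $S(0)=0$ whose i.i.d.\ increments are continuous and symmetric about a mean $\mu\le0$. Write $M[i,j]\coloneqq\max_{i\le x\le j}S(x)$. For all $j\in\Z$ and all integers $p,q\ge0$,
\[
\P\big[M[j,j+q]\ge M[j-p,j]\big]\le2\sqrt{\frac{q+1}{p+1}} .
\]
\end{lemma}

\begin{proof}
The event depends only on increments, so take $j=0$. Centering the increments raises the walk on $[0,q]$ and lowers it on $[-p,0]$, so take $\mu=0$.

Let $u_y\coloneqq\P[S(1)<0,\dots,S(y)<0]$, with $u_0=1$. By continuity, the walk almost surely has a unique maximizer on any finite interval. Seen from a fixed point, its forward and backward parts are independent, and by symmetry they have the same law. So a point at distances $y$ and $z$ from the two ends of the interval is the maximizer with probability $u_yu_z$. Summing over an interval of length $h$ and using that $u$ is nonincreasing,
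\[
1=\sum_{y=0}^hu_yu_{h-y}\ge(h+1)u_h^2,\qquad\text{so}\qquad u_h\le\frac1{\sqrt{h+1}} .
\]
The event in the lemma says that the maximizer on $[-p,q]$ lies in $[0,q]$. Its probability is
\[
\sum_{x=0}^qu_{p+x}\,u_{q-x}\le\frac1{\sqrt{p+1}}\sum_{y=1}^{q+1}\frac1{\sqrt y}\le2\sqrt{\frac{q+1}{p+1}} .\qedhere
\]
\end{proof}
\end{document}
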